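# A Sharp Threshold for Collision-free Source Seeking and Flocking Cohesion with Connectivity Preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $n$ unicycles must bring its leader to the source of a strongly concave field, while each follower settles at gradient distance $d^*$ from the centroid of its neighbors. The agents must stay more than $d_r$ apart and remain connected at range $r$, where $d_r<d^*<r$. Li and Jayawardhana posed this problem and gave a safety filter that may stop with nonzero flocking error. We prove that the problem is solvable for all large $n$ if and only if $d^*<\sqrt3\,r/2$. Above this threshold it is solvable exactly for $n\le6$. Just below it, the problem is solvable for $n\le7$ and then impossible until $n$ reaches $(4\pi/\sqrt3+o(1))(\sqrt3/2-d^*/r)^{-2}$. The negative results hold for every motion. The positive results are attained by a distributed hybrid law with bounded acceleration and turning rate, from every safe connected state that satisfies an explicit braking condition. The law requires a common compass, knowledge of $n$ and of a Hessian bound, memory, relayed messages, and agents that can stop and reverse.

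## I. Introduction

Flocking requires agents to stay together without colliding [1], [2]. When their communication range is limited, they must also keep their network connected. Separation, cohesion and connectivity restrict one another, so a controller that enforces two of them may fail to deliver the third.

Li and Jayawardhana [3] studied these requirements for unicycles that measure the gradient of an unknown field. A leader seeks the source, and each follower regulates the distance between its gradient and the mean gradient of its neighbors. Their convergence theorems assume a fixed graph and use the Hessian of the field. Their main safety theorem gives collision avoidance and connectivity under a control barrier function (CBF) filter, whose solution is assumed to be Lipschitz. With the filter active, the leader may stop short of the source and the flocking errors may stay nonzero. Their steady-state lemma attributes this to a geometric conflict, but does not determine when the conflict occurs.

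Related results leave this question open. Composite CBFs certify safety and connectivity [4], and optimal-decay filters are analyzed in [5], but CBF filters can create stable undesired equilibria [6]. The flocking law of [7] avoids unrealizable shapes by changing the desired spacings online. Links can be released safely using auctions [8] or minimum spanning trees [9]. Connected reconfiguration has been studied on grids [10], [11], and line formation for disk robots in [12]. None of these works decides whether a safe connected flock with a prescribed centroid distance exists.

This paper makes the following contributions.

1. *Sharp threshold.* The tasks of [3] are compatible for all large groups exactly when $d^*/r<\sqrt3/2$, for every $d_r<d^*$. We find all admissible group sizes at and above the threshold. Every size is admissible when $1/4\le d^*/r<1/\sqrt2$.
2. *Critical group size.* Just below the threshold, small and very large groups can flock, while groups of intermediate size cannot. We locate the upper end of this gap with its exact leading constant.
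3. *Safety together with convergence.* Under the assumptions of Section II, if any motion achieves the tasks, then one distributed law achieves them from every safe connected state with room to brake. It respects the input bounds and never measures the Hessian.

The law uses more coordination than the feedback in [3], namely memory and messages relayed along a tree. It also releases links, which Section V shows to be unavoidable. Passing through a straight chain is a familiar device [10], as is maintaining a spanning tree [9]. We use both as tools and prove the version we need.

Section II formulates the problem. Section III establishes the threshold, and Section IV gives the controller and the main theorem. Section V contains examples and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Multi-unicycle System

We identify the plane with $\mathbb C$ and write $\iota$ for the imaginary unit. There are $n\ge2$ agents, with dynamics
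$$\dot p_i=v_ie^{\iota\theta_i},\qquad \dot v_i=a_i,\qquad \dot\theta_i=\omega_i,\qquad |a_i|\le\bar a,\quad|\omega_i|\le\bar\omega. \tag{1}$$
The bounds $\bar a,\bar\omega>0$ are arbitrary. Speeds may be zero or negative, as under the nominal laws of [3]; the safety theorem there assumes positive speeds. One agent $L$ is the leader, and the others form the follower set $\mathcal V_f$.

**Assumption II.1 (Field).** The field $J$ is twice differentiable, has maximizer $p^*$, and satisfies $AI\preceq-\nabla^2J\preceq BI$ for some $0<A\le B$.

Put $z(p)=-\nabla J(p)$ and $z_i=z(p_i)$. Then $z(p^*)=0$ and
$$A|p-p'|\le|z(p)-z(p')|\le B|p-p'|. \tag{2}$$

**Assumption II.2 (Information).** Agent $i$ measures $z_i,\theta_i,v_i$ exactly, in frames with a common orientation. It knows $n,B,\bar a,\bar\omega$, the parameters $d_r,d^*,r$ below, and whether it is the leader. It has memory and a timer. It exchanges messages only with its current neighbors, reliably, in order and with finite delays.

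### B. Flocking Topology

Fix $0<d_r<d^*<r$. For a configuration $Z=(z_i)\in\mathbb C^n$, let $\|Z\|=\max_i|z_i|$ and $\mu_{ij}=|z_i-z_j|$. The graph $\mathcal G(Z)$ joins $i\ne j$ when $\mu_{ij}<r$. Agent $i$ has neighbor set $\mathcal N_i$, degree $N_i$ and neighbor centroid $c_i=N_i^{-1}\sum_{j\in\mathcal N_i}z_j$. The two flocking errors of [3], evaluated at the agents' centers, are
$$e_i=|z_i-c_i|-d^*,\qquad \widetilde e_i=z_i-c_i-d^*e^{\iota\theta_i}.$$
Note that $|e_i|\le|\widetilde e_i|$.

Let $\underline\mu(Z)=\min_{i\ne j}\mu_{ij}$. Let $\overline\mu(Z)$ be the least $b$ such that the pairs with $\mu_{ij}\le b$ form a connected graph. Define
$$H(Z)=\min\{\underline\mu(Z)-d_r,\ r-\overline\mu(Z)\},\qquad \mathcal S=\{Z:H(Z)>0\}.$$
Thus $\mathcal S$ is the set of collision-free connected configurations, and
$$|H(Z)-H(Z')|\le2\|Z-Z'\|. \tag{3}$$

We use the *path property* of a minimum spanning tree (MST): every edge on the tree path from $i$ to $j$ has length at most $\mu_{ij}$. In particular, the shortest and longest MST edges have lengths $\underline\mu$ and $\overline\mu$.

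### C. Problem Formulation

**Safe Source-seeking and Flocking-cohesion Problem** [3]. Find a distributed law for (1) that achieves three tasks.

1. **Source seeking:** $p_L(t)\to p^*$.
2. **Flocking cohesion:** $e_i(t)\to0$ for all $i\in\mathcal V_f$.
3. **Collision avoidance and connectivity:** $Z(t)\in\mathcal S$ for all $t\ge0$.

We call the problem *solvable* if one law achieves these tasks for every field in Assumption II.1 and every initial state with
$$H(Z(0))>\frac B{\bar a}\max_iv_i(0)^2. \tag{4}$$
This includes every safe connected state at rest. Section V shows that some braking condition is necessary.

## III. Geometry of Flocking Cohesion

### A. Consistent Parameters

**Definition III.1 (Consistency).** The parameters $(n,d_r,d^*,r)$ are *consistent* if
$$\inf_{Z\in\mathcal S}\ \max_{i\in\mathcal V_f}|e_i(Z)|=0.$$

The errors jump when a link appears or disappears, so the infimum need not be attained. For a connected graph $G$, let $U_G\subset\mathcal S$ be the open set on which $d_r<\mu_{ij}<r$ for the edges of $G$ and $\mu_{ij}>r$ for all other pairs.

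**Lemma III.2 (Limit Flock).** If the parameters are consistent, there are a connected graph $G$ and $Z^*\in\overline{U_G}$ such that $z_L^*=0$ and $|z_i^*-c_i^*|=d^*$ for every follower. Here the centroids are taken in $G$.

*Proof.* See Appendix A-A. ∎

We call $(G,Z^*)$ a *limit flock*. Its edges have length at most $r$, and its other pairs are at distance at least $r$.

### B. The Threshold

Write
$$d=\frac{d^*}r,\qquad d_c=\frac{\sqrt3}2=0.8660\ldots,\qquad n_c(d)=\frac{4\pi}{\sqrt3\,(d_c-d)^2}.$$

**Lemma III.3 (Structure).** In a limit flock with $d\ge0.864$, every follower has at most two neighbors. Each component of $G-L$ either is a single follower adjacent to $L$, or forms an induced cycle together with $L$.

*Proof.* See Appendix A-B. ∎

**Theorem III.4 (Cohesion Threshold).** Let $n\ge2$ and $0<d_r<d^*<r$.

- **(a)** If $d>d_c$, the parameters are consistent exactly when $n\le6$. If $d=d_c$, they are consistent exactly when $n\le7$.
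- **(b)** If $d<d_c$, there is $n_0(d)$ such that they are consistent for all $n\ge n_0(d)$.
- **(c)** For each $\zeta\in(0,1)$ there is $d_\zeta<d_c$, independent of $d_r$, with the following property. If $d_\zeta<d<d_c$, the parameters are consistent for $n\le7$ and for $n\ge(1+\zeta)n_c(d)$, and inconsistent for $8\le n\le(1-\zeta)n_c(d)$.
- **(d)** They are consistent for every $n$ if $1/4\le d<1/\sqrt2$, and also if $d<1/4$ and $d_r\le d^*\sqrt d$.

*Proof.* See Appendix B. ∎

The gap in (c) arises because, near the threshold, eight or more agents must form a zigzag that leaves the leader and returns to it. The first-order bending of this zigzag cancels, so it needs order $(d_c-d)^{-2}$ agents to close.

## IV. Inter-agent Safety, Connectivity and Convergence

### A. Tracking Waypoints

Each agent stores a waypoint $q_i$ in gradient coordinates. From rest, it can make a displacement $D\in\mathbb C$ in two ways.

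- A *straight move* turns on the spot toward $D$, accelerates at rate $\bar a$ for time $\sqrt{|D|/\bar a}$, and brakes for the same time.
- A *shuffle* has a direction $\theta^*$, an angle $\phi\in(0,\pi/2)$ and a tolerance $\varepsilon>0$. Write $D=D_++D_-$ with $D_\pm\in\mathbb Re^{\iota(\theta^*\pm\phi)}$. Choose an integer $K\ge1$ with $|D_\pm|/K\le\varepsilon/(2B)$. The agent drives the legs $D_+/K$ and $D_-/K$ alternately, $K$ times each. Each leg is driven from rest to rest, forward or backward, with heading $\theta^*\pm\phi$.

A shuffle stays within $\varepsilon/(2B)$ of the straight segment. Started at heading $\theta^*$, it keeps the heading within $\phi$ of $\theta^*$.

In a *round* from waypoints $Q$ to waypoints $Q'$, each agent repeats the displacement
$$D=(q_i'-z_i)/B \tag{5}$$
until $|q_i'-z_i|\le\varepsilon'$, where $\varepsilon'>0$ is the tolerance of the next round.

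**Lemma IV.1 (Safe Round).** Suppose that the agents are at rest, $\|Z-Q\|\le\varepsilon$, and $\|Q'-Q\|\le\varepsilon\le H(Q)/8$. With either kind of move, the round ends in finite time. Throughout it, $\|Z(t)-Q\|<4\varepsilon$, $Z(t)\in\mathcal S$, and every pair with $|q_i-q_j|\le\overline\mu(Q)$ is linked.

*Proof.* See Appendix C-A. ∎

### B. Generating Waypoints

For $0<\delta\le(r-d_r)/4$, set
$$\ell=\frac{d_r+r}2,\qquad \rho=r-\delta,\qquad \eta=\frac\delta{16nr},\qquad \alpha=\frac{\eta^2d_r}{6nr}.$$
Root an MST of $Q$ at $L$. For a follower $i$, let $w_i$ be $q_i$ minus the waypoint of its parent, and let $n_i$ be the size of its subtree. Call $w_i$ *short* if $|w_i|\le\ell$. Choose $\sigma\in\{-1,1\}$ such that
$$\sigma\sum_{w_i\text{ short}}n_i\operatorname{Im}w_i\le0.$$
Define $Q'$ by $q_L'=q_L$ and
$$w_i'=(1-\alpha)\lambda_iw_i+\alpha\rho,\qquad
\lambda_i=\begin{cases}1+\iota\sigma\eta,&w_i\text{ short},\\1,&\text{otherwise}.\end{cases} \tag{6}$$
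The MST is recomputed after each update.

Call $Q$ a *chain* if its MST is a path starting at $L$ and $\operatorname{Re}w_i\ge\ell$ for all followers. The path gives the agents ranks $0,\dots,n-1$. The *standard chain* $C$ places the agent of rank $j$ at $j\ell$.

**Lemma IV.2 (Straightening).** If $H(Q)\ge\delta$, then $H(Q')\ge\delta$ and $\|Q'-Q\|\le\delta/8$. A chain is reached after at most $10n^2r/(\alpha(r-d_r))$ updates. On the segment from that chain to $C$, we have $H\ge\delta$.

*Proof.* See Appendix C-B. ∎

**Lemma IV.3 (Reference Sequence).** For consistent parameters, there are a limit flock $(G,Z^*)$, configurations $P^k\to Z^*$ and positive numbers $\varepsilon_k\to0$ such that
$$P^0=C,\qquad \|P^{k+1}-P^k\|\le\varepsilon_k\le H(P^k)/8.$$
For all large $k$, the open ball of radius $4\varepsilon_k$ about $P^k$ lies in $U_G$. These data are indexed by rank and depend only on $(n,d_r,d^*,r)$.

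*Proof.* See Appendix C-C. ∎

### C. The Distributed Law

The data of Lemma IV.3 are fixed at the design stage. Define $\theta_i^*$ by $d^*e^{\iota\theta_i^*}=z_i^*-c_i^*$ for followers, and put $\theta_L^*=0$.

1. **Brake.** Each agent brakes to rest at rate $\bar a$ and waits until time $\sqrt{r/(B\bar a)}$. Set $Q=Z$ and $\delta=H(Q)/2$.
2. **Straighten.** Perform rounds with update (6), straight moves and tolerance $\delta/8$, until $Q$ is a chain.
3. **Approach the source.** Move the waypoints from this chain to $C$ in $1+\lfloor8\|Q-C\|/\delta\rfloor$ equal steps, with the same moves and tolerance.
4. **Form the flock.** For $k=0,1,\dots$, perform the round from $P^k$ to $P^{k+1}$. Use shuffles with direction $\theta_i^*$, angle $1/(k+1)$ and tolerance $\varepsilon_k$. Each agent begins and ends the round by turning to $\theta_i^*$.

Between rounds, the agents are at rest and compute the MST of their waypoints with the algorithm of [13]. On a static connected network with distinct edge weights, that algorithm finds the MST in finite time using messages between neighbors. Ties are broken by the endpoints' waypoints, which are distinct.

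Sums, extrema, ranks, new waypoints and completion reports travel along this tree. Each message contains a bounded number of scalars. The leader opens a new round one time unit after all agents have reported completion.

**Theorem IV.4 (Safe Source Seeking and Flocking Cohesion).** Let Assumptions II.1 and II.2 hold. If the parameters are consistent, the law above has the following properties from every initial state satisfying (4).

- **P1.** The inputs obey the bounds in (1), with finitely many switches on bounded time intervals.
- **P2.** At all times, $\mathcal G(Z(t))$ is connected and $\mu_{ij}(t)>d_r$ for all $i\ne j$.
- **P3.** All positions converge, all speeds tend to zero, and $p_L(t)\to p^*$.
- **P4.** The graph is eventually constant, and $e_i(t)\to0$ and $\widetilde e_i(t)\to0$ for every follower.

If the parameters are inconsistent, no motion from any initial state achieves tasks 2 and 3.

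Consequently, the problem is solvable exactly for consistent parameters. In particular, it is solvable for all sufficiently large $n$ if and only if
$$d^*<\frac{\sqrt3}2\,r.$$

*Proof.* See Appendix C-D. ∎

## V. Analytical Examples

### A. Keeping Every Link Can Prevent Cohesion

The safety theorem of [3] keeps every link. Suppose that a law does so, starts from a complete graph with $n\ge3$, and achieves the tasks. Take a subsequential limit of $Z(t)$. In a complete graph,
$$z_i-c_i=\frac n{n-1}\Big(z_i-\frac1n\sum_jz_j\Big).$$
The $n-1$ limiting followers therefore lie on a circle of radius $(n-1)d^*/n$, at mutual distances at least $d_r$. Comparing with the circumference gives $nd_r\le2\pi d^*$.

Consider the values $d_r=0.5$, $d^*=1$, $r=10$ used in [3]. Thirteen agents with collinear gradients spaced by $0.6$ form a safe complete graph, and $13d_r>2\pi d^*$. Every law that keeps all links therefore fails from this configuration and from all nearby ones. Yet these values are consistent for every $n$ (Appendix B-C), so Theorem IV.4 achieves all three tasks whenever (4) holds.

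### B. Room to Brake Is Necessary

Take $J(p)=-B|p|^2/2$ and two agents driving directly apart, each at speed $v\le2\bar a/\bar\omega$. Until time $v/(2\bar a)$, each has outward velocity at least $(v/2)\cos1>v/4$, whatever its inputs. Hence $\mu_{12}$ grows by more than $Bv^2/(4\bar a)$. The agents disconnect if $r-\mu_{12}(0)\le Bv^2/(4\bar a)$. Thus the coefficient in (4) is optimal up to a factor of four.

## VI. Conclusions

For large groups, source seeking, centroid cohesion, collision avoidance and connectivity are compatible exactly when $d^*/r<\sqrt3/2$. Whenever they are compatible, the proposed law attains them under Assumptions II.1 and II.2 and condition (4).

We have not classified every group size for $1/\sqrt2\le d<d_c$, or for $d<1/4$ with $d_r>d^*\sqrt d$. In those cases Theorem IV.4 still reduces solvability to Definition III.1. The law moves in stop-and-go rounds, and we make no claim about time optimality or measurement noise.

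## Appendix A: Limit Flocks

### A. Proof of Lemma III.2

Take configurations in $\mathcal S$ whose errors tend to zero, and translate them so that $z_L=0$. They are bounded by connectivity. Along a subsequence they share one graph $G$ and converge to some $Z^*$, which satisfies the centroid equations for $G$. Dilating each configuration by a factor slightly above one puts it in $U_G$. Choosing factors that tend to one shows that $Z^*\in\overline{U_G}$. ∎

### B. Proof of Lemma III.3

Here and in Appendix B we scale so that $r=1$, and we omit the stars on limit flocks. Let $\kappa=1-d^2<0.254$. For $j\ne k$, let $g_{jk}=\max\{0,1-\mu_{jk}^2\}$. This equals $1-\mu_{jk}^2$ on edges and vanishes on other pairs.

For a follower $j$, put $X_j=\sum_{k\in\mathcal N_j}|z_k-c_j|^2$. Since $\sum_{k\in\mathcal N_j}\mu_{jk}^2=X_j+N_jd^2$, we have
$$X_j+\sum_{k\ne j}g_{jk}=N_j\kappa. \tag{7}$$
We also use the parallelogram identity
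$$|z_i+z_k-2z_j|^2=2\mu_{ij}^2+2\mu_{jk}^2-\mu_{ik}^2. \tag{8}$$
Let $i$ be a follower whose degree $\Delta$ is largest among followers.

*Case $\Delta\ge4$.* At least $\Delta-1$ neighbors of $i$ are followers. One of them, $j$, satisfies $|z_j-c_i|^2\le X_i/(\Delta-1)$. Hence
$$\sum_{k\in\mathcal N_i\setminus\{j\}}g_{jk}\ge\Delta-1-X_i-\Delta|z_j-c_i|^2\ge\Delta-1-\tfrac73X_i.$$
The right side is positive because $X_i\le\Delta\kappa$. So $i$ and $j$ have a common neighbor $k$. Then $X_j\ge\frac12\mu_{ik}^2=\frac12(1-g_{ik})$, and (7) gives $X_i\le\Delta\kappa-g_{ik}$. Applying (7) to $j$ yields
$$\Delta\kappa\ge\tfrac12(1-g_{ik})+\Delta-1-\tfrac73(\Delta\kappa-g_{ik})\ge\Delta-\tfrac12-\tfrac73\Delta\kappa.$$
Thus $\frac{10}3\kappa\ge\frac78$, or $\kappa\ge0.2625$, a contradiction.

*Case $\Delta=3$.* The three squared distances within $\mathcal N_i$ sum to $3X_i$. Some $j,k\in\mathcal N_i$ therefore satisfy $\mu_{jk}^2\le X_i<1$, and they are adjacent. We may assume that $j$ is a follower. Then $N_j\in\{2,3\}$, and the centroid equation of $j$ gives
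$$|z_i+z_k-2z_j|\ge N_jd-(N_j-2)\ge3d-1.$$
By (7) and (8),
$$(3d-1)^2\le2+2(3\kappa-g_{ik})-(1-g_{ik})\le7-6d^2.$$
This means $5d^2-2d-2\le0$, which is false for $d\ge0.864$.

Hence $\Delta\le2$. Since $G$ is connected, each component of $G-L$ is a path, and its interior vertices are not adjacent to $L$.

Suppose that a follower $i$ has a follower $j$ as its only neighbor. Then $\mu_{ij}=d$, and $j$ has exactly one other neighbor $k$, with $\mu_{ik}\ge1$. Now (8) gives $4d^2\le2d^2+1$, which is false. So both ends of each path are adjacent to $L$. ∎

## Appendix B: Proof of Theorem III.4

### A. Impossibility

Consider a limit flock with $d\ge0.864$. Call a cycle in Lemma III.3 *long* if it has at least four vertices.

*1) Above the threshold.* At a follower on a long cycle, (8) gives $4d^2\le2+2-1=3$. For a triangle $L,i,j$, applying (8) at both followers gives
$$\mu_{iL}=\mu_{jL},\qquad 4d^2=2\mu_{ij}^2+\mu_{iL}^2\le3. \tag{9}$$
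If $d>d_c$, the graph is therefore a star. Its followers lie on a circle of radius $d<1$ about $L$, at mutual distances at least one. Their angular separations exceed $\pi/3$, so $n\le6$.

*2) Eight agents force a long cycle.* Suppose there is no long cycle. By (9), all followers are at distances in $[0.864,1]$ from $L$, and their squared mutual distances are at least $0.99$. Among seven followers, two would subtend an angle at most $2\pi/7$ at $L$. Their squared distance would be at most $0.136^2+4\sin^2(\pi/7)<0.78$. Hence $n\le7$.

*3) Bending of a long cycle.* Let $d\le d_c$ and $h=(3-4d^2)/2$. We take $h$ small, and all implied constants below are absolute. Write the cycle as $y_0=z_L,y_1,\dots,y_M=y_0$, with $M\ge4$. Put $w_k=y_k-y_{k-1}$ and $s_k=1-|w_k|^2\ge0$.

For $1\le k<M$ we have $|w_{k+1}-w_k|=2d$ and $|w_k+w_{k+1}|\ge1$. Therefore
$$s_k+s_{k+1}\le h. \tag{10}$$
The unsigned angle between $w_k$ and $w_{k+1}$ is $\tau_k=F(s_k,s_{k+1})$, where
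$$F(s,t)=\arccos\frac{2h-1-s-t}{2\sqrt{(1-s)(1-t)}}.$$
In particular, $\tau_k=2\pi/3+O(h)$.

Two successive turns of the same sign would give $w_k+w_{k+1}+w_{k+2}=O(h)$. This is impossible, since $y_{k-1}$ and $y_{k+2}$ are different vertices of the cycle and so have squared distance at least $1-h$. After a reflection if necessary, we can choose arguments with
$$\arg w_{k+1}=\arg w_k+(-1)^k\tau_k.$$

The function $F$ is symmetric, and it is smooth in $(s,t,h)$ near zero. At zero, $\partial_s\cos F=-3/4$ and $\partial_s\partial_t\cos F=-5/8$. It follows that $F_s=F_t=\sqrt3/2$ and $F_{st}=2/\sqrt3$ there. For $s,t\in[0,h]$ we obtain
$$F(s,t)=F(s,0)+F(t,0)-F(0,0)+\tfrac2{\sqrt3}st+O(h^3).$$
Define
$$\chi(s)=F(s,0)-\tfrac12F(0,0)-\tfrac1{\sqrt3}\big(s^2-hs+\tfrac{h^2}{16}\big)=\tfrac\pi3+O(h).$$
Then
$$F(s,t)-\chi(s)-\chi(t)=\tfrac1{\sqrt3}\big[(s+t)^2-h(s+t)+\tfrac{h^2}8\big]+O(h^3).$$
When $0\le s+t\le h$, the bracket has absolute value at most $h^2/8$.

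Set $\beta_k=\arg w_k+(-1)^k\chi(s_k)$. By (10), for an absolute constant $C_0>0$,
$$|\beta_{k+1}-\beta_k|\le K:=\frac{h^2}{8\sqrt3}+C_0h^3,\qquad w_k+w_{k+1}=e^{\iota\beta_k}+O(h). \tag{11}$$

*4) Closing the cycle.* We project on the middle direction, as in the classical proof of Schur's comparison theorem [14]. Since $h\sim2\sqrt3(d_c-d)$, we have $Kn_c(d)\to2\pi$ as $d\uparrow d_c$.

Suppose that $M\le(1-\zeta)n_c(d)$. For $d$ close to $d_c$, this gives $MK/2\le\pi(1-\zeta/2)$. Let $\beta$ be the linear interpolant of $(\beta_k)$ at index $M/2$, and put $x=(M-1)K/2$. Then
$$\operatorname{Re}\sum_{k=1}^{M-1}e^{\iota(\beta_k-\beta)}\ge\sum_{k=1}^{M-1}\cos\big(K(k-\tfrac M2)\big)=\frac{\sin x}{\sin(K/2)}\ge(M-1)\frac{\sin x}x.$$
On the other hand, $\sum_{k=1}^{M-1}(w_k+w_{k+1})=-w_1-w_M$ has modulus at most two. By (11),
$$\frac{\sin x}x\le\frac2{M-1}+O(h).$$
If $x\le1$, the left side exceeds $0.84$, while the right side is at most $2/3+O(h)$. If $x>1$, then $2/(M-1)<K$ and the right side is $O(h)$, while the left side has a positive lower bound depending only on $\zeta$. Both cases are impossible for small $h$.

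If $d=d_c$, then $h=K=0$. The $\beta_k$ are all equal, and the same sum gives $M-1\le2$, again a contradiction. Together with steps 1 and 2, this proves the negative statements in (a) and (c).

### B. Large Flocks

Let $0<d<d_c$. We construct a configuration with zero errors and all distances at least $d$. Put
$$u_-=\sqrt{\max\{\tfrac14,\,1-4d^2\}},\qquad u_+=\sqrt{1-d^2},\qquad u=\tfrac12(u_-+u_+).$$
Note that $u_-<u_+$. For small $\gamma>0$, define
$$T=\tan\gamma,\qquad \xi=\sqrt{2duT+(d^2-u^2)T^2},\qquad \nu=\arctan\frac{\xi T}u,$$
$$R=\frac u{\sin\gamma\cos\nu},\qquad \alpha_\pm=\gamma\pm\nu,\qquad x_\pm=u\pm\xi=R\sin\alpha_\pm.$$
Let $m=\lfloor n/2\rfloor$. For large $n$, every $0<\gamma\le\pi/m$ satisfies
$$\xi<\tfrac12(u_+-u_-),\qquad T\le d,\qquad R\ge1/d,\qquad \sqrt{4d^2+x_-^2}>1+2\gamma. \tag{12}$$
In particular, $0<\nu<\gamma$ and $u_-<x_\pm<u_+$.

For even $m$, take $\gamma=\pi/m$. For odd $m$, the intermediate value theorem gives $\gamma\in(\pi/(m+1),\pi/m)$ with $m\gamma+\nu=\pi$. In either case, the $m$ angles $2\alpha_+,2\alpha_-,2\alpha_+,\dots$ sum to $2\pi$.

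Inscribe a polygon with these central angles in the circle $|z|=R$, starting with the leader at $R$. Put followers at its other vertices. Outside each side, put a follower on the perpendicular bisector, at distance $d$ from the midpoint. Call this follower the *apex* of the side. This gives a ring of $2m$ agents.

*1) The graph is a cycle.* Consecutive agents are at distance $\sqrt{d^2+x_\pm^2}\in(d,1)$. An apex has modulus
$$R\cos\alpha_\pm+d=R+d-x_\pm\tan(\alpha_\pm/2)\ge R.$$
Nonconsecutive agents subtend an angle at least $2\alpha_-$ at the origin. By the identity
$$|b-b'e^{\iota\vartheta}|^2=(b-b')^2+4bb'\sin^2(\vartheta/2), \tag{13}$$
their distance is at least $2x_->1$.

*2) The errors vanish.* This is immediate at an apex. Every follower at a polygon vertex lies between sides of the two different types. After a rotation and possibly a reflection, the vectors to its neighbors are $e^{\iota\alpha_+}(d+\iota x_+)$ and $e^{-\iota\alpha_-}(d-\iota x_-)$. Their mean is
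$$e^{\iota\nu}\cos\gamma\,(d-uT+\iota\xi).$$
By the definition of $\xi$, its squared modulus is $d^2(1+T^2)\cos^2\gamma=d^2$.

*3) Odd $n$.* Add a follower at $R-d$, which is at distance $d$ from the leader. Its distance to either apex next to the leader is
$$|d+e^{\iota\alpha_\pm}(d+\iota x_\pm)|\ge\sqrt{4d^2+x_-^2}-2\gamma>1.$$
By (12) and (13), its squared distance to every other follower is at least $d^2+4x_-^2(1-d/R)>1$. So its only neighbor is the leader, and all errors still vanish. This proves (b).

*4) Near the threshold.* As $d\uparrow d_c$, we have $u\to1/2$ and
$$\tfrac14(u_+-u_-)^2\sim\tfrac34(d_c-d)^2.$$
If $n\ge(1+\zeta)n_c(d)$, then uniformly for $\gamma\le\pi/m$,
$$\xi^2\le(1+o(1))\frac{\sqrt3\,\pi}n\le\frac{1+o(1)}{1+\zeta}\cdot\frac34(d_c-d)^2.$$
So the first condition in (12) holds. The others hold because $\gamma\to0$ while $d\to d_c$. This proves the large-$n$ statement in (c).

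### C. The Remaining Constructions

*1) The case $n\le6$, $d\ge0.864$.* Place the followers at vertices of a regular pentagon of radius $d$ about the leader. Since $2d\sin(\pi/5)>1$, the graph is a star and the errors vanish.

*2) The case $n=7$, $0.864\le d\le d_c$.* First let $d<d_c$. Take three isosceles triangles with common apex $L$, legs $b$ and base $\sqrt{2d^2-b^2/2}$, rotated from one another by $2\pi/3$. At $b=1$ the base lies in $(d,1)$. The apex angle is then below $\pi/3$, so followers in different triangles are more than one apart.

These inequalities persist for $b$ slightly below one, and (8) shows that the errors vanish. Letting $d\uparrow d_c$ in this construction proves consistency at $d_c$. This completes (a) and (c).

*3) The case $1/4\le d<1/\sqrt2$.* Let $y=\frac14+\iota\sqrt{d^2-1/16}$. Take the first $n$ points of
$$0,\ y,\ 1,\ 1+y,\ 2,\ 2+y,\ \dots$$
and make the last one the leader. Consecutive distances are $d$ and $\sqrt{d^2+1/2}<1$, and all other distances are at least one. Since $|y|=d$ and $|1-2y|=2d$, the errors vanish.

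*4) The case $d<1/4$.* Suppose that an integer $k\ge5$ satisfies
$$1+(k+1)d\le\frac{kd}{\sin(\pi/(2k))}. \tag{14}$$
For every $n$, we construct a flock with zero errors whose distances all exceed $3d/(k+1)$.

For $n\le k+1$, use a regular $n$-gon of radius $(n-1)d/n$. Its graph is complete and its errors vanish. Its side is at least $d$ for $n=2,3$, and exceeds $3d/n$ for $n\ge4$.

For $n\ge k+2$, put
$$b=\frac{k+1}{k+2},\qquad a=d+\frac1{k+2},\qquad R=\frac{kd}{k+1}.$$
By (14) and continuity, some $\psi\in[\pi/k,2\pi/k]$ satisfies $\sin(k\psi/2)/\sin(\psi/2)=a/R$. Place a cluster of $k$ followers at
$$-a-Re^{\iota(j-(k+1)/2)\psi},\qquad j=1,\dots,k.$$
Their sum is $-(k+1)a$. The remaining agents form a path from $0$ to the leader. Its steps are alternately $b$ and $be^{\iota\tau}$, where $\tau=2\arcsin(d/b)$ and $d/b<0.3$.

The cluster together with $0$ forms a complete graph. Cluster points have real part below $-1/(k+2)$, and all later path points have real part at least $b$. No other links therefore leave the cluster. Nonconsecutive path points are at least $b(1+\cos\tau)>1$ apart.

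The centroid of the cluster together with $0$ is $-a$. Each cluster agent is thus at distance $(k+1)R/k=d$ from its neighbor centroid. The neighbor centroid of $0$ is $-a+b/(k+1)=-d$. The other errors vanish because $|b-be^{\iota\tau}|=2d$. All distances are at least
$$\min\Big\{2R\sin\frac\pi{2k},\ \frac1{k+2}\Big\}>\frac{3d}{k+1}.$$

Now choose $k=\lceil2/\sqrt d\,\rceil\ge5$. Then
$$1+(k+1)d\le\big(\tfrac14+\tfrac6{25}\big)k^2d<\tfrac2\pi k^2d,$$
which implies (14). Also $k+1<3/\sqrt d$, so all distances exceed $d^{3/2}$. This proves (d).

For the example in Section V-A, take $d=0.1$ and $k=5$. Condition (14) reads $1.6\le1.618\ldots$, and all distances exceed $0.05=d_r/r$. ∎

## Appendix C: Safety, Connectivity and Convergence

### A. Proof of Lemma IV.1

Consider a displacement (5) from $p$, and put $f(s)=q_i'-z(p+sD)$ for $0\le s\le1$. The derivative of $f(s)-(1-s)f(0)$ is
$$\big(I+B^{-1}\nabla^2J(p+sD)\big)f(0).$$
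Its norm is at most $(1-A/B)|f(0)|$. The mean value inequality gives
$$|f(s)|\le(1-sA/B)|f(0)|.$$
Each move thus contracts the error by the factor $1-A/B$, and finitely many moves suffice.

The error starts at most $2\varepsilon$ and stays at most $2\varepsilon$ on all straight segments. By (2), a shuffle adds at most $\varepsilon/2$. Hence $\|Z(t)-Q\|\le7\varepsilon/2<4\varepsilon$, and (3) gives $H(Z(t))>0$. Finally, a pair with $|q_i-q_j|\le\overline\mu(Q)$ has $\mu_{ij}(t)<\overline\mu(Q)+8\varepsilon\le r$. ∎

### B. Proof of Lemma IV.2

*Step size and connectivity.* We have $d_r+2\delta\le\ell\le r-2\delta$ and $|w_i|\le\rho$. For a short edge, $|\lambda_iw_i|\le\ell+\eta r\le\rho$. By convexity, $|w_i'|\le\rho$ for every follower, so $\overline\mu(Q')\le r-\delta$. Moreover,
$$|w_i'-w_i|\le\eta r+2\alpha r\le2\eta r.$$
Summing along tree paths gives $\|Q'-Q\|\le2n\eta r=\delta/8$.

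*Separation.* If $|q_i-q_j|>\ell$, then $|q_i'-q_j'|>\ell-\delta/4>d_r+\delta$. Otherwise, the path property shows that all tree edges between $i$ and $j$ are short. They share the multiplier $1+\iota\sigma\eta$, so
$$|q_i'-q_j'|\ge\sqrt{1+\eta^2}\,|q_i-q_j|-2n\alpha r\ge|q_i-q_j|+\frac{\eta^2d_r}3-2n\alpha r=|q_i-q_j|.$$
Thus $H(Q')\ge\delta$.

*Termination.* Define
$$\Phi(Q)=\sum_i\operatorname{Re}(q_i-q_L)=\sum_{i\in\mathcal V_f}n_i\operatorname{Re}w_i.$$
The first expression does not depend on the tree, and the second gives $|\Phi|\le n^2r/2$. The choice of $\sigma$ ensures $\sum n_i\operatorname{Re}(\lambda_iw_i)\ge\Phi(Q)$. Therefore
$$\Phi(Q')-\Phi(Q)\ge\alpha\sum_{i\in\mathcal V_f}n_i(\rho-\operatorname{Re}w_i),$$
and every summand is nonnegative. If $Q$ is not a chain, one of two cases occurs.

- Some $\operatorname{Re}w_i<\ell$. Then $\rho-\operatorname{Re}w_i\ge(r-d_r)/4$.
- Two followers $i,j$ have the same parent. The path property gives $|w_i-w_j|\ge\max\{|w_i|,|w_j|\}$, so their angle is at least $\pi/3$. One of them has real part at most $\sqrt3\rho/2$. Since $\rho\ge3r/4$, its summand exceeds $r/10$.

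Each update thus increases $\Phi$ by at least $\alpha(r-d_r)/10$, which gives the stated bound.

On the segment from a chain to $C$, consecutive differences have real part at least $\ell$ and modulus at most $\rho$. Hence $H\ge\delta$ there. ∎

### C. Proof of Lemma IV.3

The curve selection lemma [15, Thm. 2.5.5] states that each point in the closure of a semialgebraic set is the endpoint of a continuous semialgebraic arc that otherwise lies in the set. Apply it to $U_G$ and $Z^*$ from Lemma III.2. We obtain a continuous $\Gamma:[1,2]\to\mathbb C^n$ with $\Gamma([1,2))\subset U_G$ and $\Gamma(2)=Z^*$.

Apply Lemma IV.2 to $\Gamma(1)$, with $\delta=H(\Gamma(1))/2$. This value is allowed because $\underline\mu\le\overline\mu$ implies $H\le(r-d_r)/2$. By (3), the segments between successive updates lie in $\mathcal S$. So a path in $\mathcal S$ joins $\Gamma(1)$ to a standard chain. Relabel the followers by rank and reverse this path. This extends $\Gamma$ to $[0,2]$, with $\Gamma(0)=C$.

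Let $I_0=[0,1]$ and $I_j=[2-1/j,\,2-1/(j+1)]$ for $j\ge1$. On $I_j$, choose a positive tolerance no larger than $1/(j+1)$ or $\frac18\min_{I_j}H\circ\Gamma$. For $j\ge1$, also make it at most a quarter of the distance from $\Gamma(I_j)$ to the complement of $U_G$. Compactness makes these choices possible.

By uniform continuity, each $I_j$ has a finite partition whose consecutive images differ by at most its tolerance. Listing these images and tolerances in order gives $P^k$ and $\varepsilon_k$. ∎

### D. Proof of Theorem IV.4

While braking, agent $i$ moves at most $v_i(0)^2/(2\bar a)$. By (2)–(4), $H$ stays positive. Since $H<r$, all agents are at rest by time $\sqrt{r/(B\bar a)}$. The resulting $\delta$ lies in $(0,(r-d_r)/4]$.

By induction, every round satisfies the hypotheses of Lemma IV.1. The stopping rule of the previous round gives $\|Z-Q\|\le\varepsilon$, and Lemmas IV.2 and IV.3 give the other inequalities.

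The actual network therefore contains every MST of the current waypoints, both before and during the round. The tree computed on that network with weights $|q_i-q_j|$ is thus an MST of $Q$, and its links remain available for all messages.

Each round contains finitely many moves, ends in finite time, and is followed by a unit wait. This proves P1, and Lemma IV.1 proves P2. Stages 2 and 3 have finitely many rounds, so stage 4 is reached.

In round $k$ of stage 4, $\|Z(t)-P^k\|<4\varepsilon_k$. Hence $Z(t)\to Z^*$, and eventually $Z(t)\in U_G$. By (2), all positions converge and $|p_L-p^*|\le|z_L|/A\to0$. The legs have length at most $\varepsilon_k/(2B)$, so the speeds tend to zero. This proves P3.

The headings converge to $\theta_i^*$, and the graph eventually equals $G$. Therefore
$$\widetilde e_i(t)\to z_i^*-c_i^*-d^*e^{\iota\theta_i^*}=0,$$
which proves P4.

Conversely, a motion achieving tasks 2 and 3 makes the infimum in Definition III.1 zero. The threshold statement now follows from Theorem III.4(a) and (b). ∎
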